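# How a Distant Class Hides a Feature from Row-Sparse Optimal Scoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse linear discriminant analysis (LDA) can be built on Fisher's criterion or on optimal scoring. Wu, Wipf and Yun (2015) showed that row-sparse optimal scoring is a regularized Fisher criterion whose eigenvalues pass through a bounded function, and they recommended it with a relevance vector machine (RVM) penalty. We show that with three or more classes this formulation has a statistical cost that a better concave penalty cannot remove.

Our example has $N$ Gaussian observations from a fixed number $K\ge3$ of classes, with two relevant features among $p$. The first has Fisher ratio $\nu\to\infty$, and the second has a fixed within-class correlation $\rho$ with it. Suppose that $K-1$ scores are fitted and $\log N\ll\log p\ll N$. If $N$ is below $2\nu\log p/\rho^2$ by a constant factor, then with probability tending to one every global minimizer either discards the second feature or keeps at least order $N/\log p$ irrelevant ones. This holds for every symmetric, concave, non-decreasing penalty on the row norms, and for the RVM penalty. The constant 2 is sharp and is attained by the group Lasso.

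In contrast, two-class optimal scoring and a directly penalized Fisher criterion, suitably tuned, select exactly the relevant pair however large $\nu$ is. For suitable parameters, losing the second feature raises the best possible error from nearly zero to nearly $1-2/K$.

## 1 Introduction

LDA classifies a $p$-dimensional observation by first projecting it onto a few discriminant vectors. Let $X=[x_1,\dots,x_p]$ be an $N\times p$ design with centered columns of unit length, and let $Y$ be the $N\times K$ matrix of class indicators. Write $\Sigma_b$ and $\Sigma_w$ for the between-class and within-class sample covariances. Regularized Fisher LDA chooses $B\in\mathbb R^{p\times L}$ to maximize $\operatorname{tr}(B^\top\Sigma_bB)$ under a normalization of $B^\top(\Sigma_w+\Omega)B$. We take $L=K-1$ throughout.

When $p>N$, one usually wants $B$ to involve few features. One approach subtracts a sparsity penalty from Fisher's criterion (Witten & Tibshirani, 2011). The other penalizes optimal scoring, the regression form of LDA (Hastie et al., 1995; Clemmensen et al., 2011; Merchante et al., 2012). Its row-sparse version is

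$$\min_B\ J(B;T,X):=\|T-XB\|^2+\Phi(B). \tag{1}$$

Here $\|\cdot\|$ is the Euclidean or Frobenius norm, and $T=Y\Theta$ has $L$ orthonormal, centered columns. The penalty $\Phi$ includes the tuning parameter. It depends on $B$ only through the norms $b_j=\|\beta^j\|$ of its rows $\beta^j\in\mathbb R^L$, so the choice of $\Theta$ is immaterial. Feature $j$ is *selected* if $b_j>0$.

Wu et al. (2015) identified what (1) optimizes. For a concave penalty, it learns a diagonal $\Omega$ by maximizing a penalized sum $\sum_kh(\nu_k)$. The $\nu_k$ are the regularized Fisher eigenvalues and, up to scale,

$$h(v)=\frac{v}{1+v}. \tag{2}$$

Since $h$ is bounded, the degenerate optima of the direct formulation disappear and one tuning parameter suffices. This leaves the choice of penalty, for which they proposed that of the RVM (Tipping, 2001; Wipf et al., 2011).

We ask how far a good choice of penalty can take (1). We call $\Phi$ **admissible** if it has one of two forms.

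- **(a)** $\Phi(B)=\phi(b)$, where $\phi:[0,\infty)^p\to[0,\infty)$ is concave, non-decreasing in each coordinate, and invariant under permutations. Examples are the group Lasso, the row-wise $\ell_q$ penalties with $0\le q\le1$, SCAD and MCP. Separability is not required.
- **(b)** $\Phi$ is the RVM penalty with any $\lambda,\alpha>0$. With $\Gamma=\operatorname{diag}(\gamma)$ and $0/0=0$,
$$\Phi(B)=\lambda\min_{\gamma\ge0}\Big\{\sum_j b_j^2/\gamma_j+L\log|\alpha I+X\Gamma X^\top|\Big\}.$$

Section 2 explains why existing analyses leave the question open. Section 3 introduces a Gaussian model and gives a lower bound on the sample size that holds for all admissible penalties. Section 4 shows that the group Lasso attains the bound when $\log N\ll\log p$, and that a direct Fisher formulation is not subject to it. Proofs appear in the supplement after the references.

## 2 Limitations of Existing Analyses

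### 2.1 Guarantees for Optimal Scoring

The statistical theory of (1) mostly concerns convex penalties. Mai et al. (2012) proved selection consistency for two classes, and they stressed that a feature with equal class means can still belong to the Bayes rule. Our example uses such a feature. For several classes, Gaynanova & Kolar (2015) gave conditions for selection consistency, and Gaynanova (2020) bounded the prediction and estimation errors of the group Lasso.

These results do not say whether a non-convex penalty succeeds where the group Lasso fails. Comparisons of the two formulations have also tended to favor optimal scoring. In particular, the $\ell_1$-penalized Fisher criterion can be unable to produce very sparse solutions (Gaynanova et al., 2017).

### 2.2 Lower Bounds

Sharp selection thresholds are known for the Lasso and the group Lasso in regression (Wainwright, 2009; Obozinski et al., 2011). Their proofs use convexity. Zhang et al. (2017) allow general separable penalties, but their lower bound concerns poor local minima on a constructed design. Information-theoretic bounds cannot detect the effect studied here, because another estimator succeeds on the same data.

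Two earlier observations are close to our mechanism. First, $\sum_kh(\nu_k)$ is Pillai's trace, which loses power as a test statistic when the signal lies in one direction (Olson, 1974). Second, a common tuning parameter is poorly suited to responses with unequal noise levels (Liu et al., 2015). To our knowledge, neither observation has led to a lower bound for global minimizers that covers all admissible penalties.

## 3 Reexamining the Squashing Function

Fix $K\ge2$ and $\rho\in(0,1)$. We observe $N/K$ independent samples from each class. Before centering and scaling, a sample from class $k$ has features

$$z_1=m_k+\rho\,e_2+\sqrt{1-\rho^2}\,e_1,\qquad z_j=e_j\quad(2\le j\le p), \tag{3}$$

where the $e_j$ are independent standard normal variables. The Bayes rule depends only on $z_1-\rho z_2$. Thus feature 1 carries the class means, and feature 2 cancels part of its noise.

Let $\nu=K^{-1}\sum_k(m_k-\bar m)^2$ be the Fisher ratio of feature 1. All limits are taken along sequences with

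$$N\to\infty,\qquad p\ge N^3,\qquad \log p=o(N),\qquad \nu\to\infty. \tag{4}$$

"With high probability" means with probability tending to one.

### 3.1 Two Classes

With two classes, a large $\nu$ causes no difficulty.

**Proposition 1.** *Let $K=2$ and assume (3) and (4). With high probability, the Lasso penalty $\Phi(B)=\rho\nu^{-1/2}\sum_jb_j$ selects exactly $\{1,2\}$.*

Feature 2 reduces the loss by only about $\rho^2/\nu$. However, the whole residual has squared norm of order $1/\nu$, so the irrelevant features reduce it by much less.

### 3.2 The General Case $K>2$

With more classes, $\nu$ can be large because of one distant class while the others remain hard to separate.

**Lemma 1.** *Let $K\ge3$ and $\Delta>0$. Take $m_k=k\Delta$ for $k<K$, and any $m_K\ge K\Delta$. With equal class probabilities, the Bayes error is at most $2\exp\{-\Delta^2/(8(1-\rho^2))\}$. Every classifier that ignores $z_2$ has error at least $1-2/K-K\Delta$.*

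Choosing $\Delta$ small and then $\rho$ close to one makes these bounds arbitrarily close to $0$ and $1-2/K$. Increasing $m_K$ makes the last class easier to recognize and leaves the others unchanged. Our main result shows that it eventually drives feature 2 out of every sufficiently sparse solution.

**Theorem 1.** *Let $K\ge3$ and assume (3) and (4). Suppose that, for a fixed $\delta\in(0,1)$,*

$$N\le(1-\delta)\,\frac{2\nu}{\rho^2}\,\log\frac{p}{N^2}. \tag{5}$$

*Let $\mathcal P$ be a deterministic family of $p^{o(1)}$ admissible penalties, which may depend on all model parameters. Then there is a constant $c>0$ for which the following holds with high probability. For every $\Phi\in\mathcal P$, every global minimizer of (1) that selects feature 2 selects at least $cN/\log p$ features.*

The conclusion is simultaneous over $\mathcal P$. It therefore survives any method of tuning over such a grid, including one that sees the test set. In the setting of Lemma 1, every minimizer with fewer than $cN/\log p$ features has error at least $1-2/K-K\Delta$. This remains true if the classifier is refitted on the selected features.

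The threshold has a simple interpretation. Feature 2 multiplies the leading Fisher eigenvalue by $1/(1-\rho^2)$. After squashing, this is worth

$$h\Big(\frac{\nu}{1-\rho^2}\Big)-h(\nu)\sim\frac{\rho^2}{\nu}.$$

The other $K-2$ eigenvalues are near zero, where $h$ has slope one. The best irrelevant feature raises their sum by about $2\log p/N$, which is the larger gain under (5).

This comparison is not a proof. A non-convex estimator searches exponentially many supports, and on some of them feature 2 is valuable by chance. We instead couple the data to a problem in which feature 2 is exchangeable with the irrelevant features. The bound of $NL$ nonzero rows from Wu et al. (2015) shows that feature 2 is rarely needed in that problem. A volume comparison on the sphere then shows that its true advantage raises this probability by a factor of at most about $N\exp(N\rho^2/2\nu)$.

## 4 Attaining and Avoiding the Threshold

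### 4.1 Special Case: The Group Lasso

For the group Lasso we can prove a converse, and we can also describe the denser solutions.

**Theorem 2.** *Let $K\ge3$, assume (3) and (4), and take $\Phi(B)=2\tau\sum_jb_j$.*

*(i) Suppose $N\ge(1+\delta)\,2\nu\log p/\rho^2$ for a fixed $\delta>0$. With high probability, the choice $\tau=(1+\delta)^{1/4}\sqrt{2\log p/N}$ selects exactly $\{1,2\}$.*

*(ii) Suppose (5) holds, and let $\tau>0$ range over a deterministic set of $p^{o(1)}$ values. There is a constant $C$ such that, with high probability, every minimizer that selects feature 2 satisfies*
$$\|T-XB\|^2\le\frac{CN}{\nu\log p}.$$

When $\log N=o(\log p)$, part (i) matches Theorem 1, including the constant. The sharp threshold for selecting $\{1,2\}$ is then

$$N^\star=\frac{2\nu\log p}{\rho^2},$$

and no admissible penalty improves on the convex one to first order.

Part (ii) shows what lowering $\tau$ achieves when $N=o(\nu\log p)$. Feature 2 enters only when the training residual tends to zero. Such a fit has memorized the labels, since $K-2$ score directions are uncorrelated with every feature in the population.

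### 4.2 The Direct Fisher Formulation

The factor $\nu$ is not intrinsic to the selection problem. Consider the row-sparse direct formulation

$$\max_B\ \operatorname{tr}(B^\top\Sigma_bB)-\lambda\,\#\{j:b_j>0\}\quad\text{s.t.}\quad B^\top(\Sigma_w+\Omega)B\preceq I. \tag{6}$$

**Theorem 3.** *Let $K\ge2$ and assume (3) and (4). Take $\Omega=\operatorname{diag}(\Sigma_w)$ and $\lambda=\rho^2\nu/10$. With high probability, every global maximizer of (6) selects exactly $\{1,2\}$.*

No upper bound on $\nu$ is needed. For example, take $p=\lceil e^{\sqrt N}\rceil$ and any $\nu\ge N$. Then (6) finds the relevant pair, while for $K\ge3$ no admissible penalty in (1) does. The comparison is statistical, and we make no claim that (6) is easy to solve in general.

## 5 Conclusion

The squashing function removes the degenerate optima of Fisher's criterion, but it also discounts improvements to a large eigenvalue. With three or more classes, these improvements compete with chance improvements to the small eigenvalues. In model (3), this raises the sample size needed for sparse selection to order $\nu\log p$ for every admissible penalty, including the RVM.

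The lower bound concerns global minimizers of the row-sparse model with $K-1$ equally weighted scores. It does not cover entry-wise penalties, fewer scores, or data-dependent weights on scores or features. For non-convex penalties, it also leaves open the behavior of solutions with more than $cN/\log p$ features.

# Supplement: Proofs

## A Preliminaries

Let $H=\mathbf 1^\perp\subset\mathbb R^N$, and let $\mu$ be the uniform probability measure on its unit sphere. The centered, unscaled columns of the design are

$$m+\rho g_2+\sqrt{1-\rho^2}\,g_1,\quad g_2,\ \dots,\ g_p.$$

Here the $g_j$ are independent standard Gaussian vectors in $H$. The vector $m$ lies in the range of $T$ and satisfies $\|m\|^2=N\nu$. Put

$$\varepsilon=\frac{\rho}{\sqrt\nu},\qquad r=\sqrt{\frac{2\log(p/N^2)}{N}}.$$

By (4), we have $r\asymp\sqrt{\log p/N}$, $r\to0$ and $N^{-1/2}=o(r)$. Condition (5) says that $\varepsilon^2\le(1-\delta)r^2$.

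For a fixed matrix $M$ with $L$ columns and $x\sim\mu$, the standard cap bound, applied to each column, gives

$$\Pr(\|M^\top x\|>t\|M\|)\le2Le^{-(N-1)t^2/2}. \tag{7}$$

The RVM penalty is concave and non-decreasing in $b$ (Wipf et al., 2011). Indeed, the log-determinant is an infimum of affine functions of $\gamma$ with non-negative slopes. Minimizing over $\gamma$ then gives an infimum of such functions of $b$.

Every admissible penalty is unchanged by rotating $X$ or by permuting features together with their rows. It does not depend on unselected columns. All infima below may be taken over rational $B$, so they are measurable.

Call feature $j$ *essential* if imposing $\beta^j=0$ strictly increases $\inf_BJ$. Part (i) of the next lemma is the row bound of Wu et al. (2015, Theorem 2), in the form we need.

**Lemma 2.** *Consider (1) with an admissible penalty, any design with unit columns, and any target with orthonormal columns.*

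*(i) At most $NL$ features are essential.*

*(ii) Any $B$ can be modified to satisfy $\|XB\|_{\rm op}\le1$ without increasing $J$ or enlarging the support. Every minimizer satisfies this bound.*

*(iii) At a minimizer with residual $R=T-XB$, each selected feature satisfies $R^\top x_j=\omega_j\beta^j$ for some $\omega_j\ge0$.*

*Proof.* (i) Given $B$, the row rescalings $w\ge0$ that preserve $XB$ form a polyhedron with $NL$ equality constraints. Each of its points is a convex combination of vertices plus a non-negative vector. By monotonicity and concavity, some vertex has penalty at most $\Phi(B)$, and a vertex has at most $NL$ nonzero entries. If $J(B)$ is close enough to the infimum, the resulting support contains every essential feature.

(ii) Clipping the singular values of $XB$ at one multiplies $B$ on the right by a contraction, so no row norm increases. Clipping is also the projection onto the operator-norm unit ball, which contains $T$. It therefore strictly reduces the loss unless $XB$ is already in that ball.

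(iii) Put $v_j=R^\top x_j+\beta^j$. Row $j$ minimizes $\|v_j-\beta\|^2$ plus a non-decreasing function of $\|\beta\|$. A nonzero minimizer points along $v_j$ and is no longer than $v_j$. ∎

We next bound the effect of enlarging the caps $C(a,\ell)=\{x:\|x\|=1,\ a^\top x\ge\ell\}$ contained in a set. The first step is the classical nearest-center argument for parallel sets (see Kneser, 1951). Anti-concentration bounds for Gaussian maxima use a related idea (Chernozhukov et al., 2015).

**Lemma 3.** *Fix $\eta\in(0,1/5)$. For a measurable subset $\mathcal A$ of the sphere, let $\mathcal A^+$ consist of the unit vectors $y$ for which some cap $C(a,\ell)\subseteq\mathcal A$, with $\|a\|=1$, satisfies*

$$0\le\ell\le\sqrt\eta,\qquad a^\top y\ge0,\qquad \ell^2-(a^\top y)^2\le(1-5\eta)r^2.$$

*Then, for large $N$,*
$$\mu(\mathcal A^+)\le C_\eta N\,(p/N^2)^{1-\eta}\,\mu(\mathcal A).$$

*Proof.* Let $Q(\ell)$ be the measure of a cap of level $\ell$. For any set of centers and $\ell_0\le\ell_1<1$, we claim that

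$$\mu\Big(\bigcup_aC(a,\ell_0)\Big)\le\frac{Q(\ell_0)}{Q(\ell_1)}\,\mu\Big(\bigcup_aC(a,\ell_1)\Big). \tag{8}$$

For finitely many centers, divide the sphere into Voronoi cells. Each cell is geodesically star-shaped about its center. Suppose the geodesic in direction $\sigma$ leaves the cell at level $\ell_\sigma$. In polar coordinates, the part of the cell inside $C(a,\ell)$ has measure equal to the average over $\sigma$ of $\min\{Q(\ell),Q(\ell_\sigma)\}$. Passing from $\ell_1$ to $\ell_0$ multiplies each term by at most $Q(\ell_0)/Q(\ell_1)$, which proves (8). For arbitrary centers, reduce unions of open caps to countable unions and take limits.

Now round $\ell^2$ up to a positive multiple $\ell_1^2$ of $\eta r^2$. There are at most $r^{-2}+1\le N$ possible values. We have $C(a,\ell_1)\subseteq\mathcal A$ and $y\in C(a,\ell_0)$, where

$$\ell_0=\big(\ell_1^2-(1-4\eta)r^2\big)_+^{1/2}.$$

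Put $\ell_2^2=\ell_1^2+\eta r^2$, which is at most $2\eta$ for large $N$. The density of $a^\top x$ is proportional to $f(t)=(1-t^2)^{(N-4)/2}$. Hence

$$\frac{Q(\ell_0)}{Q(\ell_1)}\le1+\frac{(\ell_1-\ell_0)f(\ell_0)}{(\ell_2-\ell_1)f(\ell_2)}\le1+\frac6\eta\exp\Big(\frac{Nr^2}{2}\cdot\frac{1-3\eta}{1-2\eta}\Big).$$

We used $\ell_1-\ell_0\le r^2/\ell_1$ and $\ell_2-\ell_1\ge\eta r^2/(3\ell_1)$. The right side is at most $C_\eta(p/N^2)^{1-\eta}$. Apply (8) for each value of $\ell_1$ and sum. ∎

## B An Exchangeable Reference Problem

Assume (5) and set $\eta=\delta/7$. Let $\bar x$ be the unit vector along $m+\sqrt{1-\rho^2}\,g_1$. The plane spanned by $\bar x$ and $x_2$ contains $x_1$. Let $U$ be the rotation of this plane that takes $\bar x$ to $x_1$, extended by the identity, and let $\psi$ be its angle. Define

$$T'=UT,\qquad D=T'-T,\qquad y=Ux_2,\qquad\theta=T^\top\bar x=T'^\top x_1.$$

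Write $X[x]$ for $X$ with its second column replaced by $x$. The *reference problem* has target $T'$ and design $X[y]$. Applying $U^{-1}$ turns it into the problem with target $T$ and columns

$$\bar x,\quad x_2,\quad U^{-1}x_3,\ \dots,\ U^{-1}x_p. \tag{9}$$

Since $U$ depends only on $(g_1,g_2)$, the last $p-1$ columns in (9) are independent with law $\mu$, and they are independent of $\bar x$.

For each penalty, define

$$V=\inf_BJ(B;T,X),\qquad V_0=\inf_{B:\,\beta^2=0}J(B;T',X),$$
$$\mathcal A=\{x\in H:\|x\|=1,\ \inf_BJ(B;T',X[x])<V_0\}.$$

**Lemma 4.** *The following statements hold on an event of probability tending to one. The constants and rates are deterministic and uniform over $\Phi\in\mathcal P$.*

*(i) We have $\psi=(1+o(1))\varepsilon$ and $\|\theta\|=1-o(1)$. Moreover,*
$$D=(\psi y+\tfrac12\psi^2x_1)\theta^\top+o(r^2),\qquad x_2=y+\psi x_1+O(r^2).$$
*The vector $\xi=T\theta-x_1$ satisfies $\|\xi\|=O(r)$ and $x_2^\top\xi=-\psi+o(r)$.*

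*(ii) We have $\|T^\top x_j\|=O(r)$ for $j\ge2$, and $|x_i^\top x_j|=O(r)$ for $i\ne j$. For all $S$ with $|S|\le r^{-2}$,*
$$\|X_S^\top X_S-I\|_{\rm op}=O(r\sqrt{|S|}).$$

*(iii) $V\le V_0+\psi^2+o(r^2)$.*

*(iv) $y\notin\mathcal A^+$.*

*Proof.* (i) The estimates for $\psi$ and $\|\theta\|$ follow from $\|g_1\|,\|g_2\|\sim\sqrt N$, $\nu\to\infty$, and the independence of $x_2$ and $\bar x$. By (7), both $y^\top x_1=x_2^\top\bar x$ and $T'^\top y=T^\top x_2$ are $o(r)$.

Let $w$ be the normalized component of $y$ orthogonal to $x_1$. Then $w=y+o(r)$, and

$$U^{-1}x_1=x_1\cos\psi-w\sin\psi,\qquad U^{-1}w=x_1\sin\psi+w\cos\psi.$$

Expanding $D=(I-U^{-1})T'$ and $x_2=U^{-1}y$ gives the two displayed formulas.

Finally, $\xi=\bar x-x_1-\zeta$, where $\zeta=(I-TT^\top)\bar x$. The vector $\zeta$ has norm $O(\nu^{-1/2})=O(r)$ and is independent of $x_2$. Thus $x_2^\top\zeta=o(r)$, and the claims about $\xi$ follow.

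(ii) Part (i) handles $x_1^\top x_2$. The other inner products follow from (7) and a union bound. The singular values of an $n\times k$ standard Gaussian matrix, with $k\le n$, lie within $\sqrt k+t$ of $\sqrt n$ except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001). Take $t=3\sqrt{k\log p}$, sum over supports, and normalize the columns. This proves the Gram bound when $1\notin S$. Adding column 1 contributes $O(r\sqrt{|S|})$.

(iii) Choose $B_0$ with zero second row, $J(B_0;T',X)\le V_0+r^3$ and $\|XB_0\|_{\rm op}\le1$. Make this choice as a function of the columns of (9) other than $x_2$. Put $R_0=T'-XB_0$, so that $\|R_0\|\le2\sqrt L$.

The matrix $U^{-1}R_0$ is independent of $x_2$. Since $\log|\mathcal P|=o(Nr^2)$, (7) gives $R_0^\top y=o(r)$ uniformly over $\mathcal P$. Also,

$$x_1^\top R_0\theta\ge\|\theta\|^2-\|\theta\|=-o(1).$$

Evaluating the original objective at $B_0$ now gives

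$$V\le V_0+r^3-2\langle R_0,D\rangle+\|D\|^2\le V_0+\psi^2+o(r^2).$$

(iv) Feature 2 is essential in the reference problem exactly when $y\in\mathcal A$. By Lemma 2(i) and exchangeability in (9), this has probability at most $NL/(p-1)$.

The set $U^{-1}\mathcal A$ is independent of $x_2$. Hence $\mathbb E\mu(\mathcal A)\le NL/(p-1)$, and Lemma 3 gives

$$\Pr(y\in\mathcal A^+)=\mathbb E\mu(\mathcal A^+)=O\big((p/N^2)^{-\eta}\big)=O(p^{-\eta/3}).$$

A union bound over $\mathcal P$ finishes the proof. ∎

## C Proof of Theorem 1

We work on the event of Lemma 4. Suppose that, for every $c>0$, the conclusion fails somewhere on this event for infinitely many $N$. Along a subsequence, there are then data sets in the event, penalties in $\mathcal P$, and minimizers $B$ whose supports $S$ satisfy

$$2\in S,\qquad|S|r^2\to0.$$

We will show that $y\in\mathcal A^+$, contradicting Lemma 4(iv).

Put $R=T-XB$. The Gram matrix of $S\cup\{1\}$ is $I+o(1)$ in operator norm, so $\|B\|=O(1)$ by Lemma 2(ii).

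For the RVM penalty, let $\gamma$ attain the minimum in its definition. The support of $\gamma$ is $S$. For $j\in S$, define

$$q_j=x_j^\top\Big(\alpha I+\sum_{l\ne j}\gamma_lx_lx_l^\top\Big)^{-1}x_j.$$

Each selected column has squared distance at least $1/2$ from the span of the others. Therefore

$$\frac1{2\alpha}\le q_j\le\frac1\alpha. \tag{10}$$

**Step 1: The residual is nearly orthogonal to features 1 and 2.** Let $F=S\setminus\{1\}$, and let $\Omega_F=\operatorname{diag}(\omega_j)_{j\in F}$ be given by Lemma 2(iii). Then

$$(X_F^\top X_F+\Omega_F)B_F=X_F^\top\big(T-x_1(\beta^1)^\top\big).$$

The right side has norm $O(r\sqrt{|F|})$. The same bound follows for $B_F$, and then for $X_F^\top R$. Thus

$$\sum_{j\in F}\big(b_j^2+\|R^\top x_j\|^2\big)=O(|F|r^2)=o(1). \tag{11}$$

In particular, some $j\in F$ has $b_j+\|R^\top x_j\|=O(r)$.

Take $i\in\{1,2\}$ with $i\neq j$. We claim that deleting row $j$ and lengthening row $i$ by at most $b_j/2$ does not increase the penalty.

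For type (a), the pair $(b_i,b_j)$ is a convex combination of $(b_i+b_j,0)$ and $(0,b_i+b_j)$. The claim follows from concavity, symmetry and monotonicity.

For type (b), replace $(\gamma_i,\gamma_j)$ by $(\gamma_i+\gamma_j/4,0)$. The Cauchy–Schwarz inequality gives

$$\frac{(b_i+b_j/2)^2}{\gamma_i+\gamma_j/4}\le\frac{b_i^2}{\gamma_i}+\frac{b_j^2}{\gamma_j}.$$

Originally, these two features contribute a factor $(1+\gamma_iq)(1+\gamma_jq_j)$ to the determinant. Here $q\le1/\alpha$ is the quadratic form of $x_i$ with both features removed. By (10), this factor is at least the new factor $1+(\gamma_i+\gamma_j/4)q$. This proves the claim.

Now delete row $j$, and add to row $i$ a vector of length $b_j/2$ along $R^\top x_i$. Since $B$ is optimal, the loss cannot decrease, so

$$0\le2b_j\|R^\top x_j\|-b_j\|R^\top x_i\|+\tfrac94b_j^2.$$

Whether or not $j=2$, we conclude that

$$\|R^\top x_1\|+\|R^\top x_2\|=O(r). \tag{12}$$

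It follows that $\beta^1=T^\top x_1-R^\top x_1-B_F^\top X_F^\top x_1=\theta+o(1)$. Hence $1\in S$ and $\omega_1=O(r)$.

**Step 2: The advantage of feature 2 is $\psi^2+o(r^2)$.** Let $B^-$ be $B$ with its second row set to zero. Define

$$R^-=T-XB^-,\qquad v=(R^-)^\top x_2,\qquad s=\|v\|,\qquad u=b_2.$$

By Lemma 2(iii), (11) and (12),

$$s-u=\|R^\top x_2\|=O(r),\qquad s=o(1). \tag{13}$$

Let $d$ be $B_S\theta$ with 1 subtracted from the coordinate of feature 1. Since $T\theta=x_1+\xi$, Lemma 2(iii) gives

$$(X_S^\top X_S+\Omega_S)d=X_S^\top\xi-(\omega_1,0,\dots,0)^\top.$$

Thus $\|d\|=O(r)$. Also $R^-\theta=\xi-X_{S\setminus2}\,d_{S\setminus2}$ and $\|X_{S\setminus2}^\top x_2\|=o(1)$. Therefore

$$\|R^-\theta\|=O(r),\qquad v^\top\theta=-\psi+o(r). \tag{14}$$

The reference residual of $B^-$ is $R'=R^-+D$. Lemma 4(i) and (14) give $\langle R^-,D\rangle=-\psi^2+o(r^2)$. Hence

$$\|R'\|^2=\|R^-\|^2-\psi^2+o(r^2). \tag{15}$$

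By (12), $R'^\top x_1=O(r)$. Substituting $y=x_2-\psi x_1+O(r^2)$ then gives

$$R'^\top y=v+\psi\theta+O(r^2).$$

Because $L\ge2$, there is a unit vector $e\perp\theta$ such that $v\in\operatorname{span}(e,\theta)$. This is where the proof uses $K\ge3$. Choose the sign of $e$ so that $y^\top R'e\ge0$. By (13) and (14),

$$(y^\top R'e)^2=s^2-\psi^2+o(r^2). \tag{16}$$

Finally, $\beta^1=\theta+o(1)$ and (11) give $R'e=Te+o(1)$. In particular, $\|R'e\|=1+o(1)$.

**Step 3: The cost of replacing feature 2.** Replace $x_2$ by any unit vector $x\in H$, and replace $\beta^2$ by any vector of length $u+t$ with $t\ge0$. We claim that the penalty increases by at most

$$2(s-u)t+o(r^2), \tag{17}$$

uniformly in $x$ and $t$.

For type (a), regard the penalty as a concave function $f$ of $b_2$. The function $b_2^2-2sb_2+f(b_2)$ is minimized at $u>0$. The one-sided optimality conditions and concavity give $f'(u)=2(s-u)$. So (17) holds with no error term.

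For type (b), the pair $(B,\gamma)$ is jointly optimal. For $j\in S$, stationarity gives

$$\omega_j=\frac\lambda{\gamma_j},\qquad\frac{b_j^2}{\gamma_j^2}=\frac{Lq_j}{1+\gamma_jq_j}. \tag{18}$$

Use $\tilde\gamma_2=\gamma_2(u+t)/u$ and keep the other $\gamma_j$ fixed. The quadratic part of the penalty increases by $\omega_2ut=(s-u)t$. The new determinant factor of feature 2 is at most

$$1+\tilde\gamma_2/\alpha\le\frac{1+\tilde\gamma_2q_2}{\alpha q_2}.$$

By concavity of the logarithm and (18), the determinant part increases by at most

$$(s-u)t+\lambda L\log\frac1{\alpha q_2}.$$

It remains to bound the last term. The Woodbury identity and Lemma 4(ii) give

$$1-\alpha q_2\le\sum_{j\in S\setminus2}\frac{(x_j^\top x_2)^2}{1/2+\alpha/\gamma_j}\le Cr^2\sum_{j\in S}\frac{\gamma_j}{2\alpha+\gamma_j}.$$

By (10) and (18),

$$\frac{\lambda L\gamma_j}{2\alpha+\gamma_j}\le\omega_jb_j^2=b_j\|R^\top x_j\|.$$

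These quantities sum to $o(1)$ by (11) and (12). Since $\log(1/z)\le2(1-z)$ on $[1/2,1]$, the last term is $o(r^2)$. This proves (17).

**Step 4: A cap contained in $\mathcal A$.** Choose $t>0$ with $(s+t)^2=s^2+\eta r^2$, and put $G=t^2+2ut$. By (13),

$$\eta r^2=G+2(s-u)t\le G+Cr\sqrt G.$$

Hence $G\ge c_0r^2$ for a constant $c_0>0$. Define

$$a=\frac{R'e}{\|R'e\|},\qquad\ell=\frac{s+t}{\|R'e\|}.$$

Let $\tilde B$ be $B$ with its second row replaced by $(u+t)e$. Every $x\in C(a,\ell)$ satisfies $x^\top R'e\ge s+t$. Also,

$$V=\|R^-\|^2-2us+u^2+\Phi(B).$$

Using (17), (15) and Lemma 4(iii), in that order, we obtain

$$
\begin{aligned}
J(\tilde B;T',X[x])&\le\|R'\|^2-2(u+t)(s+t)+(u+t)^2+\Phi(B)+2(s-u)t+o(r^2)\\
&=V-\psi^2-G+o(r^2)\\
&\le V_0-c_0r^2+o(r^2).
\end{aligned}
$$

The bound is uniform in $x$, so $C(a,\ell)\subseteq\mathcal A$ for large $N$.

We also have $\ell=o(1)$ and $a^\top y\ge0$. By (16) and (5),

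$$\ell^2-(a^\top y)^2=\psi^2+\eta r^2+o(r^2)\le(1-6\eta+o(1))r^2.$$

Thus $y\in\mathcal A^+$ for large $N$, which is the required contradiction. ∎

## D Remaining Proofs

**Proof of Lemma 1.** In class $k$, the variable $z_1-\rho z_2$ is normal with mean $m_k$ and variance $1-\rho^2$. The means are at least $\Delta$ apart, so the nearest-mean rule gives the first bound.

Without $z_2$, the law of class $k<K$ is within total variation distance $(k-1)\Delta$ of the law of class 1. The probabilities of correctly recognizing classes $1,\dots,K-1$ therefore sum to at most $1+K^2\Delta$. Class $K$ adds at most one. Dividing by $K$ gives the second bound. ∎

**Proof of Theorem 2(i) and Proposition 1.** We use the primal–dual witness method of Wainwright (2009). Write the penalty as $2\tau\sum_jb_j$, so that $\tau=\varepsilon/2$ in Proposition 1. Put $r_0=\sqrt{2\log p/N}$.

Solve (1) using only features 1 and 2. The residual $R$ has rank at most $L$ and is independent of $x_3,\dots,x_p$. The chi-square tail with $L$ degrees of freedom gives, with high probability,

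$$\max_{j\ge3}\|R^\top x_j\|\le(1+o(1))\,r_0\|R\|_{\rm op}. \tag{19}$$

If the right side is less than $\tau$, the restricted solution solves the full problem. The optimal residual is unique, so every minimizer is then supported on $\{1,2\}$.

Feature 1 is selected in both settings. Otherwise $\|\beta^2\|\le\|T^\top x_2\|=o(1)$, which gives $\|R^\top x_1\|=1-o(1)>\tau$.

For Theorem 2(i), Lemma 2(iii) expresses $R$ as a ridge regression residual, so $\|R\|_{\rm op}\le1$. The right side of (19) is therefore less than $\tau$. If feature 2 were not selected, then $\|\beta^1\|=1-o(1)$ and

$$\|R^\top x_2\|\ge|x_1^\top x_2|\,\|\beta^1\|-\|T^\top x_2\|=(1-o(1))\varepsilon>\tau.$$

Here we used $\varepsilon\ge\sqrt{1+\delta}\,r_0$. This contradicts optimality.

For Proposition 1, take $T=m/\|m\|$ and put $P=I-x_1x_1^\top$. Then

$$PT=-P\big(\rho g_2+\sqrt{1-\rho^2}\,g_1\big)/\|m\|.$$

Thus $\|PT\|=O(\varepsilon)$ and $x_2^\top PT=-(1+o(1))\varepsilon$. The component of $R$ orthogonal to $x_1,x_2$ has norm at most $\|PT\|$. Its component in their span is $O(\tau)$ by optimality. Hence (19) is $o(\tau)$. If feature 2 were not selected, then $R=PT+\tau x_1$ and $|x_2^\top R|=(1+o(1))\varepsilon>\tau$, again a contradiction. ∎

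**Proof of Theorem 2(ii).** For a fixed unit vector $a\in H$ and large $N$, we have $\mu\{x:|a^\top x|\ge r/2\}\ge p^{-1/2}$. An $r/4$-net of the sphere has $e^{O(N\log N)}$ points, and $\sqrt p\ge N^{3/2}$. A union bound therefore gives, with high probability,

$$\max_{j\ge3}|a^\top x_j|\ge\tfrac r4\|a\|\quad\text{for all }a\in H. \tag{20}$$

Let $R_1$ and $R_0$ be the group Lasso residuals without feature 2, for the targets $T$ and $T'$ respectively. They are the projections of these targets onto the convex set

$$\{R:\|R^\top x_j\|\le\tau\text{ for all }j\ne2\}.$$

Hence $\|R_1-R_0\|\le\|D\|\le\sqrt L\,\psi$ and $\|R_0\|\le\sqrt L$.

By (20), $\|R_0\|\le4\sqrt L\,\tau/r$. Since $U^{-1}R_0$ is independent of $x_2$, (7) gives $\|R_0^\top y\|=o(\tau)$ uniformly over the grid. As $\|x_2-y\|\le\psi$, we obtain

$$\|R_1^\top x_2\|\le2\sqrt L\,\psi+o(\tau).$$

If $\tau\ge3\sqrt L\,\varepsilon$, this is less than $\tau$, and no minimizer selects feature 2. Otherwise, applying (20) to the residual of the full problem gives

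$$\|T-XB\|^2\le\frac{16L\tau^2}{r^2}=O\Big(\frac{N}{\nu\log p}\Big).\qquad∎$$

**Proof of Theorem 3.** The supports chosen by (6) do not change when columns are rescaled, so we use the unscaled features. Put $W=\Sigma_w+\operatorname{diag}(\Sigma_w)$, and let $\Sigma$ be the population within-class covariance. Since $\log p=o(N)$, with high probability $W=\Sigma+I+o(1)$ uniformly over entries, and $W\succeq I/2$.

We can write $\Sigma_b=MM^\top$, where row $j$ of $M$ is $N^{-1/2}T^\top$ applied to the unscaled column $j$. With high probability, $\|M_1\|^2=(1+o(1))\nu$ and all other rows have norm $O(r)$.

Since $\Sigma_b$ has rank at most $L$, the largest trace attainable on a set $S$ of features is $\Psi(S)=\|W_{SS}^{-1/2}M_S\|^2$. The triangle inequality gives

$$\sqrt{\Psi(S)}=\mathbf 1\{1\in S\}\,\|M_1\|\sqrt{(W_{SS}^{-1})_{11}}+O(r\sqrt{|S|}).$$

In particular, $\Psi(S)\le5\nu+Cr^2|S|$. An optimal support satisfies $\Psi(S)\ge\lambda|S|$, so its size is bounded by a constant. Uniformly over supports of bounded size,

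$$\frac{\Psi(S)}\nu\to\begin{cases}0,&1\notin S,\\ 1/2,&1\in S,\ 2\notin S,\\ 2/(4-\rho^2),&\{1,2\}\subseteq S.\end{cases}$$

On this scale each feature costs $\rho^2/10$. Feature 1 gains $1/2$, feature 2 then gains at least $\rho^2/8$, and all other features gain $o(1)$. The unique optimal support is therefore $\{1,2\}$. ∎
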